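\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\bA{\bm{A}}\def\bG{\bm{G}}\def\bI{\bm{I}}\def\bP{\bm{P}}\def\bQ{\bm{Q}}
\def\bPi{\bm{\Pi}}\def\bGa{\bm{\Gamma}}\def\bM{\bm{M}}\def\bX{\bm{X}}
\def\ba{\bm{a}}\def\bb{\bm{b}}\def\bd{\bm{d}}\def\be{\bm{e}}\def\bff{\bm{f}}
\def\bg{\bm{g}}\def\bn{\bm{n}}\def\bo{\bm{o}}\def\bp{\bm{p}}\def\br{\bm{r}}
\def\bs{\bm{s}}\def\bv{\bm{v}}\def\bx{\bm{x}}\def\by{\bm{y}}\def\bz{\bm{z}}
\def\bze{\bm{\zeta}}\def\bxi{\bm{\xi}}\def\bth{\bm{\theta}}
\def\bbe{\bm{\beta}}\def\bga{\bm{\gamma}}
\def\E{\mathbb{E}}\def\Prob{\mathbb{P}}\def\R{\mathbb{R}}
\def\eps{\varepsilon}\def\cV{\mathcal{V}}\def\cG{\mathcal{G}}\def\B{\mathsf{B}}
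\def\plog{\mathrm{plog}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The differential inclusions algorithm for the lasso needs superlinearly many iterations on Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm of Langlois and Darbon solves the lasso problem exactly by integrating a projected dynamical system, and it was proposed as a fast alternative to homotopy. We prove that on average it needs polynomially more steps than homotopy. For an $m\times n$ Gaussian matrix with $n$ proportional to $m$, independent Gaussian data, and any fixed hyperparameter $t\geqslant0$, its expected number of iterations is at least $m^{13/12-o(1)}$. For $t>0$, homotopy takes $O(m)$ expected steps on the same instances. The cause is chattering: a constraint that leaves the active set returns to it polynomially many times, at a rate governed by the persistence exponent $1/4$ of integrated Brownian motion. The lower bound also applies to the adaptive inverse scale space method and to the number of saddles visited by a diagonal linear network. The proof rests on a symmetry that resamples the multiplier of one constraint and leaves the dual trajectory unchanged.
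\end{abstract}

\noindent\textit{Keywords:} Differential inclusions, projected dynamical systems, lasso, basis pursuit, average-case complexity, chattering, integrated Brownian motion.

\medskip
\noindent\textbf{Mathematics Subject Classification: 90C25, 68Q25, 34A60, 60G15, 62J07}

\section{Introduction}\label{sec:intro}
Given an $m\times n$ matrix $\bA$ with columns $\ba_1,\dots,\ba_n$, data $\bb\in\R^m$ and a hyperparameter $t>0$, the lasso problem is
\begin{equation}\tag{LASSO}
\min_{\bx\in\R^n}\Big\{\|\bx\|_1+\frac1{2t}\|\bA\bx-\bb\|^2\Big\}.
\end{equation}
At $t=0$ it becomes basis pursuit, the minimization of $\|\bx\|_1$ subject to $\bA\bx=\bb$. The classical exact method is homotopy, which follows the solution as the hyperparameter decreases and takes one step per kink of this path~\cite{OPT,EHJT}. Langlois and Darbon~\cite{LD} instead keep $t$ fixed and follow the steepest descent trajectory of the dual problem. This trajectory is a polygon, and Algorithm~\ref{alg} computes it with one nonnegative least-squares (NNLS) problem per vertex. (Our dual variable is the negative of theirs.)

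\begin{algorithm}[ht]
\caption{The algorithm of Langlois and Darbon with its default starting point.}\label{alg}
Set $\bp=\bb/\|\bA^\top\bb\|_\infty$\;
\While{true}{
Minimize $\|\bb-t\bp-\bA\bx\|$ over $\bx$ in the normal cone of $[-1,1]^n$ at $\bA^\top\bp$\;
Set $\bd=\bb-t\bp-\bA\bx$ and $\Delta=\sup\{s\geqslant0:\|\bA^\top(\bp+s\bd)\|_\infty\leqslant1\}$\;
\lIf{$\bd=\bm0$ or $t\Delta\geqslant1$}{return $\bx$}
Replace $\bp$ by $\bp+\Delta\bd$\;
}
\end{algorithm}

Let $K$ be the number of iterations, with $K=0$ in the trivial case $t\geqslant\|\bA^\top\bb\|_\infty$. The analysis in~\cite{LD} shows that $K$ is finite, and the evidence for speed is numerical. Algorithm~\ref{alg} spends no iteration on removing a constraint, so one may expect it to take no more steps than homotopy on typical data. We show that this fails in the standard random model.

\begin{thm}\label{thm:main}
Let $\bA$ have independent $N(0,1/m)$ entries, let $\bb\sim N(\bm0,\bI_m)$ be independent of $\bA$, and suppose $m\leqslant n=O(m)$. Fix $t\geqslant0$. Then, as $m\to\infty$:
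\begin{itemize}
\item[(i)] $\E K\geqslant\E\min(K,m^{7/6})\geqslant m^{13/12-o(1)}$.
\item[(ii)] If $t>0$, the expected number of kinks of the lasso path on $[t,+\infty)$ is $O(m)$.
\end{itemize}
\end{thm}

The truncation in (i) shows that the bound is not produced by exponentially rare instances. The mechanism is the following. Each new active constraint changes every other multiplier by about $m^{-1/2}$, so the multipliers move like Brownian motions. When a multiplier reaches zero, its constraint is released with nearly zero velocity. The slack then moves like an \emph{integrated} Brownian motion started at rest, and such a process returns to zero at every small scale.

\paragraph{Contributions of this paper:} \textbf{(i)} We prove Theorem~\ref{thm:main}(i), which is our main result. Part (ii) is a short computation included for comparison. \textbf{(ii)} Unlike a point of the lasso path, a point of the trajectory depends on its whole history, and the trajectory has more pieces than the space has dimensions. We handle this with an exact resampling symmetry (Section~\ref{sec:symmetry}), which resolves the motion of one multiplier on time scales close to $1/m$. \textbf{(iii)} At $t=0$, Algorithm~\ref{alg} is the adaptive inverse scale space method~\cite{BMBO}. It is also the recursion that lists the saddles visited by gradient flow on a two-layer diagonal linear network with vanishing initialization~\cite{PF}. Such a network therefore visits at least $m^{13/12-o(1)}$ saddles in expectation before it interpolates $m$ Gaussian samples with independent Gaussian labels.

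\paragraph{Related work:} The lasso path can have exponentially many kinks~\cite{MY}, but its smoothed length is polynomial~\cite{LS}, and the experiments of Donoho and Tsaig~\cite{DT} indicate a linear length on random data. Steepest descent over a polyhedron appears in linear programming as the gravitational method~\cite{CM}, which is exponential in the worst case~\cite{MPZ}. Langlois, Onwunta and Darbon~\cite{LOD} extend finite termination to convex quadratic programs. Pesme and Flammarion~\cite{PF} give an exponential upper bound on the number of saddles, and they obtain one saddle per nonzero coefficient under restricted isometry and gap assumptions. Osher et al.~\cite{ORXYY} show that the time-averaged inverse scale space path equals the lasso path as long as no variable is dropped. Su~\cite{Su} shows that the Gaussian lasso path drops none of its first $c\sqrt{m/\log n}$ variables. We use an initial phase of this kind as a tool and study what happens after it ends. We are not aware of an earlier superlinear average-case bound for any of these steepest descent methods.

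The exponent $1/4$ is due to Sinai~\cite{Sinai}, and integrated Brownian motion with inelastic reflection was studied by Bertoin~\cite{Bertoin}. Our treatment of moving boundaries follows Aurzada and Dereich~\cite{AD}. The resampling argument is in the spirit of the cavity method, and Appendix~\ref{app:B} uses the dyadic splitting of Rademacher and Menshov.

\paragraph{Organization of this paper:} Section~\ref{sec:setup} recalls the dynamical system and relates iterations to excursions of constraints. Section~\ref{sec:dynamics} describes the trajectory on Gaussian data. Section~\ref{sec:chatter} bounds from below the probability that a given constraint chatters at a given time. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Setup}\label{sec:setup}
We write $\|\cdot\|$ for the Euclidean and operator norms. For a set $S$ of columns, $\bG_S=\bA_S^\top\bA_S$, $\bA_S^+=\bG_S^{-1}\bA_S^\top$ and $\bPi_S=\bI-\bA_S\bA_S^+$. Vectors indexed by $S$ are extended by zero. Almost surely any $m$ columns of $\bA$ are linearly independent. Appendix~\ref{app:A} collects the Gaussian estimates that we need.

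\subsection{The slow system and its hits}
Algorithm~\ref{alg} integrates the \emph{slow system} $d\bp/ds=\bb-t\bp-\bA\bx$, where $\bx$ lies in the normal cone of $[-1,1]^n$ at $\bA^\top\bp$~\cite[Sections 3--4]{LD}. We start the system at $\bm0$, from where it runs along a ray to the starting point of the algorithm. Put $\tau=(e^{ts}-1)/t$, with $\tau=s$ if $t=0$, and multiply $\bp$ by $1+t\tau$. The system becomes
\begin{gather}
\dot\bp=\bd:=\bb-\bA\bx,\qquad\bp(0)=\bm0,\qquad\|\bA^\top\bp\|_\infty\leqslant1+t\tau,\label{eq:slow}\\
x_l\neq0\ \Longrightarrow\ \ip{\ba_l}{\bp}=\mathrm{sgn}(x_l)(1+t\tau).\label{eq:sign}
\end{gather}
Column $l$ is \emph{tight} if $|\ip{\ba_l}{\bp}|=1+t\tau$ and \emph{slack} otherwise. It is \emph{hit} when it passes from slack to tight. By~\cite[Section 4]{LD}, the solution is unique and piecewise affine, and each piece continues until a constraint blocks it. Hence the breakpoints are the hit times, and $K$ is the number of distinct hit times. We take the multiplier $\bx$ right-continuous and constant on each piece. It is unique while at most $m$ columns are tight. We write $\bX(\tau)=\int_0^\tau\bx$.

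An \emph{excursion} of a column is an open interval on which it is slack and at both ends of which it is tight. Both ends are breakpoints. A column is \emph{busy} in an interval if it is tight at one time of the interval and slack at another.

\subsection{Scales}
Fix $\eps\in(0,1/100)$ and let $m$ be large. Positive constants $c,C$ may depend on $\eps$, $t$ and $\sup n/m$, whereas $C_0$ denotes an absolute constant. We write $\plog$ for a factor bounded by $\log^Cm$. Let $\varphi$ be the standard normal density, and define $\rho,k,u,\tau_0,\tau_1$ by
\[
\rho=\frac1{\eps\log m},\qquad k=\rho m=2n\int_u^\infty\varphi,\qquad\frac1{\tau_0}+t=1.1u,\qquad\frac1{\tau_1}+t=u.
\]
Then $u^2\sim2\log\log m$. We count only iterations that occur before $\tau_1$. The variance accumulated by a multiplier will be
\[
\cV(\tau)=\frac{2n}m\int_0^\tau\sigma^{-4}\varphi(1/\sigma+t)\,d\sigma.
\]
This function is convex on $[0,\tau_1]$, with $\cV(\tau_1)\sim\rho u^2$ and $\cV(\tau_0)=\rho^{1.21+o(1)}$. Its slope $\Lambda=\cV'(\tau_1)$ lies in $[\rho,1]$, and $\cV'\sim\Lambda$ uniformly on $[\tau_1-1/\log m,\tau_1]$. Finally, set
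\begin{gather*}
h_0=m^{-1+\eps},\qquad h=m^{-1+2\eps},\qquad R=m^{1/3-3\eps},\qquad T=Rh,\\
\omega=\sqrt{\Lambda h},\qquad\vartheta=\sqrt T\log m,\qquad w=m^{1+4\eps}T\sqrt R=m^{7/6+5\eps/2}\,T.
\end{gather*}
Tile $[\tau_0,\tau_1]$ by \emph{blocks} of length $h_0$, and tile $[\tau_1-1/\log m,\tau_1]$ by \emph{windows} $I=[\sigma_0,\sigma_0+2T]$. The \emph{base points} of $I$ are the times $\sigma_0+T+4hi\in I$ with $i=0,1,\dots$. We adjust lengths by factors $1+o(1)$ so that all these times are ends of blocks.

The standard restricted isometry and chi-square bounds~\cite{CT} show that, with probability $1-O(m^{-5})$, we have $\|\bb\|^2=m+O(m^{2/3})$ and
\begin{equation}\label{eq:rip}
\|\bG_S-\bI\|\leqslant\delta:=Cu\sqrt\rho,\qquad\|\bA_S^\top\bb\|\leqslant Cu\sqrt k\qquad\text{whenever }|S|\leqslant3k.
\end{equation}

\subsection{Counting iterations through excursions}
Several columns could be hit in the same iteration. The next lemma shows that such ties cannot absorb many excursions.

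\begin{lem}\label{lem:ties}
Almost surely, if~\eqref{eq:rip} holds and at most $2k$ columns are hit by time $\tau_1$, then:
\begin{itemize}
\item[(i)] If a closed interval in $[0,\tau_1]$ contains $N$ hit times, then at most $2N$ columns have an excursion inside it.
\item[(ii)] The number of busy columns, summed over all windows, is at most $C(K+n)\log m$.
\end{itemize}
\end{lem}
\begin{proof}
Fix $\bA$. Suppose $r>2N$ columns have an excursion inside the interval, and choose one excursion for each. Fix also the tight sets $S_i$ and their signs $\bs_i$ on the $N-1$ pieces, the pieces that make up each chosen excursion, and the signs at its ends. There are countably many such choices. On piece $i$ we have $\bd=\bPi_{S_i}\bb+t\bA_{S_i}\bG_{S_i}^{-1}\bs_i$. Averaging $\ip{\ba_l}{\bd}$ over the excursion of column $l$ gives an equation $\ip{\tilde\ba_l}{\bb}=\phi_l$. Here $\tilde\ba_l$ and $\phi_l$ are smooth functions of the $N$ hit times alone, and $\tilde\ba_l$ is a convex combination of vectors $\bPi_{S_i}\ba_l$ with $l\notin S_i$.

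By~\eqref{eq:rip}, the $r\times r$ matrix $(\ip{\tilde\ba_l}{\ba_{l'}})$ has trace at least $(1-\delta)r$ and squared Frobenius norm at most $(1+\delta)^2r$. Its rank is therefore at least $r/2>N$. The set of times and vectors $\bb$ at which a given $N+1$ of the equations hold and are independent is a manifold of dimension $m-1$. Its projection to the $\bb$ coordinate is a null set. This proves (i).

A column that is busy in a window has an end of a maximal slack interval there. The first and last slack intervals of the columns account for $O(n)$ such pairs. Excursions of length at most $T$ account for $O(K)$, by (i) applied to the $T$-neighborhood of each window. For $\ell=2^iT$, cover $[0,\tau_1]$ by intervals of length $4\ell$ whose left ends are $2\ell$ apart. Every excursion of length in $(\ell,2\ell]$ lies in one of them, and each of them contains at most four such excursions per column. By (i) there are $O(K)$ such excursions. Summing over $i$ proves (ii).
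\end{proof}

\section{Dynamics of the slow system on Gaussian data}\label{sec:dynamics}
Call the first hit of a column \emph{fresh}. Let $U=U(\tau)$ be the set of columns hit by time $\tau$, and let $s_l$ be the sign of $\ip{\ba_l}{\bp}$ at the fresh hit of $l$. Define
\[
\bze=\bG_U^{-1}(\bA_U^\top\bb-t\bs_U),\qquad\br=\bb-\bA\bze,\qquad\bz=\bd-\br=\bA(\bze-\bx).
\]
Thus $\bze$ is the multiplier obtained by holding every column of $U$ tight. At the fresh hit of a column $\ba$ with positive sign, $\bze$ gains the coordinate $\kappa$, and
\begin{equation}\label{eq:update}
\kappa=\frac{\ip{\ba}{\br}-t}{\|\bPi_U\ba\|^2},\qquad\Delta\bze_U=-\kappa\bA_U^+\ba,\qquad\Delta\br=-\kappa\bPi_U\ba,
\end{equation}
with $U$ and $\br$ taken before the hit. In particular, $\br$ has orthogonal increments. Call $l$ a \emph{survivor} if $X_l(\tau_0)$ and all the values of $x_l$ on $[\tau_0,\tau_1]$ are nonzero and have one sign. A survivor is \emph{strong} if $|X_l(\tau_0)|\geqslant u/2$ and $|x_l|\geqslant u^2/2$ on $[\tau_0,\tau_1]$.

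\begin{prop}\label{prop:structure}
There is an event $\Omega$ of probability $1-O(m^{-5})$ on which~\eqref{eq:rip} holds and:
\begin{itemize}
\item[(i)] On $[0,\tau_0]$ we have $\bx=\bze$ and $s_lx_l>0$ for all $l\in U$. Also $|U(\tau_0)|\leqslant\rho^{1.2}m$.
\end{itemize}
On $\Omega\cap\{K\leqslant m^2\}$ we have in addition:
\begin{itemize}
\item[(ii)] $|U(\tau_1)|\leqslant2k$, and $\|\bx\|\leqslant Cu\sqrt k$ on $[0,\tau_1]$.
\item[(iii)] $\|\br(\tau)-\br(\sigma)\|^2=(1+o(1))\,m\,(\cV(\tau)-\cV(\sigma))$, uniformly over blocks $[\sigma,\tau]$.
\item[(iv)] There is a measure $\mu$ of mass at most $m^{1-c}$ such that $\|\bz(\tau)-\bz(\sigma)\|^2\leqslant\mu((\sigma,\tau])$ for all $\sigma<\tau\leqslant\tau_1$.
\item[(v)] There are at least $2\rho^{1.3}m$ survivors, and at least $m^{1-o(1)}$ of them are strong.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

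With $c$ as in (iv), call a base point $\tau$ of the window $I=[\sigma_0,\sigma_0+2T]$ \emph{regular} if:
\begin{itemize}
\item[(R1)] $\|\bz(\tau)-\bz(\sigma)\|^2\leqslant m^{1-c/2}\max(\tau-\sigma,h)$ for all $\sigma\in[\tau_0,\tau]$.
\item[(R2)] At most $w$ columns are busy in $I$.
\item[(R3)] For at most $\frac12m^{1+3\eps}T$ columns $l$, the first time $\sigma\geqslant\tau_0$ with $|x_l(\sigma)|\leqslant2\vartheta$ lies in $[\sigma_0-m^\eps T,\sigma_0]$.
\end{itemize}

\begin{lem}\label{lem:regular}
On $\Omega\cap\{K\leqslant m^{7/6}\}$, at least half of the base points are regular.
\end{lem}
\begin{proof}
For each $\ell=2^ih\leqslant2$, the average of $\mu((\tau-\ell,\tau])$ over base points is at most $Cm^{1-c}\ell\log m$. By Lemma~\ref{lem:ties}(ii), the average of the count in (R2) is at most $Cm^{7/6}T\log^2m$. Each column is counted in (R3) for $O(m^\eps)$ windows, so the average of that count is at most $Cm^{1+\eps}T\log m$. By Markov's inequality, each condition fails for a fraction $o(1)$ of the base points.
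\end{proof}

\section{Chattering of a single column}\label{sec:chatter}

\subsection{Pinned solutions}
We predict the excursions of column $j$ from a system in which it is never released.

\begin{defn}
A \emph{solution pinned at $j$} is a function
\[
\hat\bp(\tau)=\tau\bb-\bA\Big(\hat\bX+\int_{\tau_0}^\tau\hat\bx\Big),\qquad\tau_0\leqslant\tau\leqslant\tau_1,
\]
with $\hat\bx$ right-continuous and piecewise constant, such that $\|\bA^\top\hat\bp\|_\infty=\ip{\ba_j}{\hat\bp}=1+t\tau$ and at most $2k$ columns are ever tight. For $l\neq j$ we require~\eqref{eq:sign} of $\hat x_l$ at all times and of $\hat X_l$ at time $\tau_0$. The signs of $\hat x_j$ and $\hat X_j$ are free.
\end{defn}

There is at most one such solution. Indeed, $\hat\bp(\tau_0)$ is the projection of $\tau_0\bb$ onto a given face of the feasible set, the distance between two solutions is nonincreasing by monotonicity of normal cones, and the tight columns are independent. Its survivors are defined as before, using $\hat\bX$ and $\hat\bx$.

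Call a base point $\tau$ \emph{rich} for the pinned solution if, for every earlier base point $\tau'$ of its window,
\[
\sum_l\hat x_l(\tau)^2\geqslant\tfrac12m\Lambda(\tau-\tau'),
\]
where the sum runs over the columns $l\neq j$ with $\hat x_l=0$ on $[\tau_0,\tau']$.

\begin{defn}
Let $\tau$ be a base point of $I=[\sigma_0,\sigma_0+2T]$. The event $\cG(j,\tau)$ occurs if the solution pinned at $j$ exists and satisfies the following.
\begin{itemize}
\item[(G1)] $\hat X_j>0$, $\hat x_j\geqslant3\vartheta$ on $[\tau_0,\sigma_0-m^\eps T]$, $\hat x_j>0$ on $[\tau_0,\sigma_0]$, and $|\hat x_j|\leqslant\vartheta$ on $[\sigma_0,\tau]$.
\item[(G2)] The function $F(\ell)=\int_{\tau-\ell}^\tau\hat x_j$ satisfies $F(\ell)\geqslant\omega h$ for $h\leqslant\ell\leqslant\tau-\sigma_0$. Moreover, $F(\ell)\geqslant F(2h)+\omega h$ for $\ell=h$ and for $3h\leqslant\ell\leqslant\tau-\sigma_0$.
\item[(G3)] At most $w$ columns are busy in $I$. At most $m^{1+3\eps}T$ columns satisfy both $|\hat x_l|\geqslant3\vartheta$ on $[\tau_0,\sigma_0-m^\eps T]$ and $|\hat x_l(\sigma_0)|\leqslant\vartheta$.
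\item[(G4)] If~\eqref{eq:rip} holds, then $\|\bQ_W\ba_j\|^2\leqslant Cw\log m/m$ for every set $W\not\ni j$ with $|W|\leqslant2w$. Here $\bQ_W=\bPi_S-\bPi_{S\cup W}$, and $S$ is the set of columns outside $W\cup\{j\}$ that are tight at $\sigma_0$.
\item[(G5)] The point $\tau$ is rich and $|\hat x_j(\tau)|\leqslant\omega$. At most $m^\eps\sqrt R$ base points of $I$ have both of these properties.
\end{itemize}
\end{defn}

Conditions (G1) and (G2) predict an excursion. Conditions (G3) and (G4) control the feedback from the other columns, while (G3) and (G5) limit the number of these events in a window.

\subsection{The feedback of the other columns is negligible}
\begin{lem}\label{lem:feedback}
On $\Omega\cap\cG(j,\tau)$, the slow solution and its multiplier agree with the pinned ones on $[\tau_0,\sigma_0]$. If at most $w$ columns are busy in $I$ for the slow solution, then column $j$ has an excursion inside $[\tau-3h,\tau]$.
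\end{lem}
\begin{proof}
By Proposition~\ref{prop:structure}(i), $\bX(\tau_0)$ satisfies~\eqref{eq:sign}, so $\bp(\tau_0)$ is the projection of $\tau_0\bb$ onto the feasible set. So is $\hat\bp(\tau_0)$, because $\hat X_j>0$. The first claim now follows from (G1) and uniqueness.

Let $W$ be the set of columns other than $j$ that are busy in $I$ for either solution. Take $S$ and $\bQ=\bQ_W$ from (G4), and put $\bn=\bPi_{S\cup W}\ba_j$, so that $\|\bn\|^2\geqslant1-\delta$. On $I$, the columns of $S$ stay tight in both solutions, and the columns outside $S\cup W\cup\{j\}$ stay slack. Hence
\[
\bp(\sigma)-\hat\bp(\sigma)=\bxi(\sigma)-\bn\int_{\sigma_0}^\sigma(x_j-\hat x_j),\qquad\bxi:=\bQ(\bp-\hat\bp).
\]
By~\eqref{eq:sign}, $\ip{\bxi}{\bA_W(\bx-\hat\bx)_W}=\ip{\bp-\hat\bp}{\bA_W(\bx-\hat\bx)_W}\geqslant0$. It follows that
\[
\tfrac12\tfrac{d}{d\sigma}\|\bxi\|^2\leqslant\|\bxi\|\,\|\bQ\ba_j\|\,|x_j-\hat x_j|.
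\]
The slack of column $j$ therefore satisfies
\[
\frac{1+t\sigma-\ip{\ba_j}{\bp(\sigma)}}{\|\bn\|^2}=\int_{\sigma_0}^\sigma x_j-\Psi(\sigma),\qquad\Psi(\sigma)=\int_{\sigma_0}^\sigma\hat x_j+\psi(\sigma),
\]
where $\psi=\ip{\bQ\ba_j}{\bxi}/\|\bn\|^2$ obeys $|\psi(\sigma)|\leqslant2\|\bQ\ba_j\|^2\int_{\sigma_0}^\sigma|x_j-\hat x_j|$.

Until $j$ reaches its opposite face, $x_j$ is nonnegative and vanishes when the slack is positive. Skorokhod's reflection formula gives $\int_{\sigma_0}^\sigma x_j=\max_{[\sigma_0,\sigma]}\Psi$. On $[\sigma_0,\tau]$ this is at most $2T\vartheta+\sup|\psi|$. Since $\|\bQ\ba_j\|=o(1)$, we obtain
\[
\sup|\psi|\leqslant C\,\frac{w\log m}m\,T\vartheta=Cm^{-3\eps}h^{3/2}\log^2m=o(\omega h).
\]
In particular the slack stays $o(1)$, the opposite face is not reached, and $j$ is tight exactly when $\Psi$ equals its running maximum.

By (G2), $\Psi(\tau-2h)$ exceeds every value of $\Psi$ on $[\sigma_0,\tau-3h]$, and it exceeds $\Psi(\tau-h)$. Also $\Psi(\tau)$ exceeds every value on $[\sigma_0,\tau-h]$. Thus $j$ is tight somewhere in $[\tau-3h,\tau-2h]$, slack at $\tau-h$, and tight again in $(\tau-h,\tau]$.
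\end{proof}

\subsection{An exact symmetry}\label{sec:symmetry}
Fix a column $j$ and a set $J'\not\ni j$ of $L$ columns, and put $J=J'\cup\{j\}$. Let $\bth\in\R^n$ equal $1$ at $j$, $-1/L$ on $J'$, and $0$ elsewhere. Let $\bP$ be the orthogonal projection onto $\bth^\perp$. Write
\[
\bA\bth=\alpha\be\quad\text{with }\|\be\|=1,\ \alpha>0,\qquad\bg=\bP\bA^\top\be,\qquad g_0=\ip{\be}{\bb}.
\]
A \emph{fiber} is the set of instances with given values of $\bA\bth$, $\bA-\be\bg^\top$ and $\bb-g_0\be$. The vector $\bA\bth$ is independent of $\bA\bP$. Hence, conditionally on the fiber, $\bg\sim N(\bm0,\bP/m)$ and $g_0\sim N(0,1)$ are independent.

\begin{lem}\label{lem:symmetry}
Suppose a fiber contains an instance in $\Omega\cap\{K\leqslant m^2\}$ for which all columns of $J$ are positive survivors. Let $\bp,\bx,\bX$ refer to that instance. For any instance of the fiber, with coordinates $(g_0,\bg)$, put
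\begin{equation}\label{eq:resample}
\hat\bx=\bP\bx+\frac{g_0-\ip{\bg}{\bx}}\alpha\,\bth,\qquad\hat\bX=\bP\bX(\tau_0)+\frac{\tau_0g_0-\ip{\bg}{\bX(\tau_0)}}\alpha\,\bth.
\end{equation}
If $\hat X_j\leqslant X_j(\tau_0)$ and $\hat x_j\leqslant x_j$ on $[\tau_0,\tau_1]$, then $(\bp,\hat\bx,\hat\bX)$ is the solution pinned at $j$ of the new instance. It has the same tight sets, and the same signed survivors other than $j$.
\end{lem}
\begin{proof}
The columns of $J$ are tight on $[\tau_0,\tau_1]$ and the entries of $\bth$ sum to zero. So $\bp$ and $\bd$ are orthogonal to $\be$ there, and $\bA^\top\bp$ is constant on the fiber. The component of $\bb-\bA(\bx+\lambda\bth)$ orthogonal to $\be$ equals $\bd$ for every $\lambda$ and every instance of the fiber. Formula~\eqref{eq:resample} selects the $\lambda$ for which the component along $\be$ vanishes. In the same way, $\tau_0\bb-\bA\hat\bX=\bp(\tau_0)$.

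Finally, $\hat\bx-\bx=(\hat x_j-x_j)\bth$, and likewise for $\hat\bX$. So the multipliers on $J'$ can only increase, and those outside $J$ do not change.
\end{proof}

\subsection{The probability of chattering}
Let $\mathcal R(j,\tau)$ be the event that $\Omega$ holds, $K\leqslant m^{7/6}$, column $j$ is a positive strong survivor, and $\tau$ is regular.

\begin{prop}\label{prop:chatter}
For every column $j$ and base point $\tau$,
\[
\Prob(\cG(j,\tau))\geqslant\pi\,\Prob(\mathcal R(j,\tau)),\qquad\pi:=hR^{1/4}m^{-C_0\sqrt\eps}.
\]
\end{prop}
\begin{proof}
Partition both events according to the signed set $J'$ of survivors other than $j$. For $\mathcal R(j,\tau)$ we use the slow solution, and for $\cG(j,\tau)$ the pinned solution. It suffices to compare the two parts with a given $J'$. By symmetry we may take its signs positive.

Fix a fiber that contains an instance in this part of $\mathcal R(j,\tau)$, and let $\bx,\bze,\br,\bz,U$ refer to that instance. Then $L\geqslant\rho^{1.3}m$ and $\alpha=1+o(1)$. We show that the hypotheses of Lemma~\ref{lem:symmetry} and (G1)--(G5) hold with conditional probability at least $\pi$.

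\medskip\noindent\textbf{Part 1. The multiplier is a Gaussian process.} Let $\mathcal S$ be the span of the increments of $\bx$ and $\bze$ on $[\tau_0,\tau_1]$. In the reference instance, every $\bxi\in\mathcal S$ is supported on $U(\tau_1)$ and satisfies $\bA_J^\top\bA\bxi=\bm0$. By~\eqref{eq:rip},
\begin{equation}\label{eq:iso}
\|\bxi_J\|\leqslant\delta\|\bxi\|,\qquad\|\bP\bxi\|=(1+O(\delta))\|\bA\bxi\|.
\end{equation}
For any $\bxi$, the coordinate $(\bP\bxi)_j$ is the mean of $\bxi$ over $J$. By~\eqref{eq:iso}, on $\mathcal S$ it equals $\ip{\bar\bg}{\bP\bxi}$ for some fixed $\bar\bg\perp\bth$ with $m\|\bar\bg\|^2\leqslant Cm\delta^2/L=o(\log m)$. Thus~\eqref{eq:resample} gives
\begin{equation}\label{eq:process}
\hat x_j(\sigma)-\hat x_j(\tau)=\ip{\tilde\bg}{\bx(\tau)-\bx(\sigma)},\qquad\tilde\bg=\bg/\alpha-\bar\bg.
\end{equation}
For any fixed family of $O(m^3)$ vectors $\bff$, outside an event of probability $m^{-5}$,
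\begin{equation}\label{eq:typical}
|\ip{\bg}{\bff}|+|\ip{\tilde\bg}{\bff}|\leqslant C\|\bff\|\sqrt{\log m/m}.
\end{equation}
We apply this to the values of $\bx$ and $\bze$ and to the differences that appear below. We may assume $\eps$ so small that $\pi\geqslant m^{-2}$, so the exceptional event is negligible.

\medskip\noindent\textbf{Part 2. Comparison with Brownian motion.} Define a backward clock by $s(\sigma)=(\tau-\sigma)/h$ on $[\sigma_0,\tau]$ and by
\[
s(\sigma)=s(\sigma_0)+(\cV(\sigma_0)-\cV(\sigma))/\omega^2\qquad\text{on }[\tau_0,\sigma_0].
\]
Put $\bar s=s(\tau_0)$. Then $R\leqslant s(\sigma_0)\leqslant2R$ and $\omega^2\bar s\sim\rho u^2$. Convexity of $\cV$ gives $\bar s\leqslant1/h$ and $\omega^2s(\sigma)\geqslant\rho(\tau-\sigma)$.

Suppose first that $\bar\bg=\bm0$. The increments of $\br$ are orthogonal. By~\eqref{eq:iso} and Proposition~\ref{prop:structure}(iii), the covariance matrix of the block increments of $\ip{\tilde\bg}{\bze}/\omega$ lies between $1-\eta_0$ and $1+\eta_0$ times the diagonal matrix of the clock increments, where $\eta_0=o(1)$. At the ends of blocks we may therefore write
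\[
\ip{\tilde\bg}{\bze(\tau)-\bze(\sigma)}/\omega=\sqrt{1-\eta_0}\,\B(s(\sigma))+\Xi(\sigma).
\]
Here $\B$ is a standard Brownian motion, and $\Xi$ is an independent centered Gaussian process whose covariance is dominated by that of $\sqrt{2\eta_0}\,\B(s(\sigma))$.

Let $\eta=\sqrt\eps$. By Anderson's inequality and Lemma~\ref{lem:bm}(ii), we have $|\Xi|\leqslant\frac\eta8\max(1,\sqrt s)$ throughout with probability $m^{-o(1)}$. By (R1) and~\eqref{eq:typical}, replacing $\bze$ by $\bx$ causes an error $o(\max(1,\sqrt s))$. A block has clock length at most $m^{-\eps}$, so fluctuations within blocks are $o(1)$ outside an event of probability $O(m^{-5})$.

Apply Lemma~\ref{lem:bm}(i) with $\lambda=3u/(\omega\sqrt{\bar s})$, for which $\lambda^2\sim9\eps\log m$. With probability at least $R^{1/4}\sqrt h\,m^{-C_0\sqrt\eps}$, the process~\eqref{eq:process} then has the form
\begin{equation}\label{eq:shape}
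\omega\big(\sqrt{1-\eta_0}\,\B(s)+\mathrm{err}(s)\big),\qquad|\mathrm{err}(s)|\leqslant\tfrac\eta4\max(1,\sqrt s),
\end{equation}
for a path $\B$ satisfying~\eqref{eq:bm}. This is an event for the Gaussian vector $\tilde\bg$. Restoring its mean $-\bar\bg$ costs a factor $m^{-o(1)}$, by Lemma~\ref{lem:cm}.

\medskip\noindent\textbf{Part 3. The level.} We have $|(\bP\bx(\tau))_j|\leqslant\|\bx(\tau)\|/\sqrt L\leqslant Cu\rho^{-0.15}$, and $|\ip{\bg}{\bx(\tau)}|\leqslant Cu$ by~\eqref{eq:typical}. Given $\bg$, the condition
\begin{equation}\label{eq:level}
0\leqslant\hat x_j(\tau)\leqslant\omega
\end{equation}
therefore confines $g_0$ to an interval of length $\alpha\omega$ within distance $\log^{1/5}m$ of zero. It has probability at least $\sqrt h\,m^{-o(1)}$. After increasing $C_0$, conditions \eqref{eq:typical}--\eqref{eq:level} hold together with probability at least $2\pi$. We assume them in Part 4.

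\medskip\noindent\textbf{Part 4. Conditions (G1)--(G3).} Integrating~\eqref{eq:shape} and using~\eqref{eq:level} and the first two lines of~\eqref{eq:bm} gives (G2). The last line of~\eqref{eq:bm} gives $\hat x_j(\tau_0)\geqslant2u$ and $\hat x_j(\sigma)\geqslant\frac\eta2\sqrt{\rho(\tau-\sigma)}$ on $[\tau_0,\sigma_0]$. On $[\sigma_0,\tau]$ we have $\|\bx(\sigma)-\bx(\tau)\|\leqslant C\sqrt{mT}$. Hence~\eqref{eq:typical} gives $|\hat x_j|\leqslant\vartheta$ there, and $|\hat x_j|\leqslant Cu$ on all of $[\tau_0,\tau_1]$.

By Proposition~\ref{prop:structure}(i), the vector $\bv=\tau_0\bx(\tau_0)-\bX(\tau_0)$ equals $\bG_U^{-1}\bs_U$ with $U=U(\tau_0)$. Its mean over $J$ is $1+O(\delta\sqrt{|U|/L})=1+o(1)$, and $|\ip{\bg}{\bv}|\leqslant C\sqrt{\rho^{1.2}\log m}=o(1)$. So
\[
\hat X_j=\tau_0\hat x_j(\tau_0)-1+o(1)\in(0,C].
\]
Since $j$ is strong and $u\to\infty$, Lemma~\ref{lem:symmetry} applies, and (G1) holds. For $l\neq j$ we have $|\hat x_l-x_l|\leqslant Cu\sqrt k/L=o(\vartheta)$. Thus (G3) follows from (R2) and (R3).

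\medskip\noindent\textbf{Part 5. Condition (G4).} Put $\bga=\bA^\top\be=\bg+\alpha\bth/\|\bth\|^2$ and $\bA'=\bA-\be\bga^\top$. The matrix $\bA'$ is constant on the fiber. For $W$ and $S$ as in (G4), the identity $\alpha\bga=\bA^\top\bA\bth$ and~\eqref{eq:rip} give $\|\bga_{S\cup W}\|\leqslant C\delta$. Hence $\bG'=\bA_S'^\top\bA_S'=\bI+O(\delta)$.

Let $\mathcal N_W$ be the space of vectors $\bxi$ supported on $S\cup W$ with $\bA_S'^\top\bA'\bxi=\bm0$. It is constant on the fiber and has dimension $|W|$. The restriction of $\bth$ to $S\cup W$ has norm at most $L^{-1/2}$. By a chi-square bound and a union bound, with probability $1-m^{-5}$ the projection of $\bga$ onto every $\mathcal N_W$ has squared norm at most $Cw\log m/m$.

A unit vector in the range of $\bQ_W$ has the form $\bA\bxi$, where $\bxi$ is supported on $S\cup W$, $\|\bxi\|\leqslant2$ and $\bA_S^\top\bA\bxi=\bm0$. Put $\lambda'=\ip{\be}{\bA\bxi}=\ip{\bga}{\bxi}$. Then $\bxi'=\bxi+\lambda'\bG'^{-1}\bga_S$ lies in $\mathcal N_W$, has norm at most $3$, and satisfies
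\[
\ip{\bga}{\bxi'}=\lambda'(1+\bga_S^\top\bG'^{-1}\bga_S).
\]
Thus $\|\bQ_W\be\|^2\leqslant Cw\log m/m$. Since $\|\ba_j-\alpha\be\|\leqslant2/\sqrt L$, this proves (G4).

\medskip\noindent\textbf{Part 6. Condition (G5).} Let $\tau'<\tau$ be a base point of $I$, and put $\bxi=\bze(\tau)-\bze(\tau')$. In the reference instance $\bA_{U(\tau')}^\top\bA\bxi=\bm0$. So the coordinates of $\bxi$ outside $U(\tau')$ have squared norm $(1+o(1))m\Lambda(\tau-\tau')$. By (R1), the same holds for those of $\bx(\tau)$. Hence $\tau$ is rich.

The set of rich points depends only on $\bx_{J^c}$, so it is constant on the fiber. If $\tau''<\tau'$ are rich, the coordinates $g_l$ of the columns in the defining sum do not affect $\hat x_j$ up to time $\tau''$. They are independent of $g_0$ and of the other coordinates of $\bg$. Given the values of $\hat x_j$ up to $\tau''$, the probability that $|\hat x_j(\tau')|\leqslant\omega$ is therefore at most $C\sqrt{h/(\tau'-\tau'')}$.

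Consequently, the number $N$ of rich points of $I$ with $|\hat x_j|\leqslant\omega$ satisfies $\E\binom Nq\leqslant R(C\sqrt R)^{q-1}$ for every $q\geqslant1$. Taking $q$ large gives $\Prob(N>m^\eps\sqrt R)\leqslant m^{-5}$. Subtracting the exceptional probabilities of Parts 5 and 6 from $2\pi$ completes the proof.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\subsection{The lower bound for Algorithm~\ref{alg}}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We may assume $\Prob(K>m^{7/6})\leqslant1/2$, since otherwise the bound is immediate. Let $Y$ be the number of pairs $(j,\tau)$ for which $\cG(j,\tau)$ occurs. There are at least $c/(h\log m)$ base points, and by symmetry half of the strong survivors are positive in expectation. Propositions~\ref{prop:structure}(v) and~\ref{prop:chatter} and Lemma~\ref{lem:regular} give
\[
\E Y\geqslant\pi\,m^{1-o(1)}/h=m^{1-C_0\sqrt\eps-o(1)}R^{1/4}.
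\]
Since $Y\leqslant m^2$, the complement of $\Omega$ contributes $o(1)$ to this expectation.

We now work on $\Omega$. Let $Y_I$ be the contribution of the window $I$ to $Y$. By the first claim of Lemma~\ref{lem:feedback}, all pinned solutions that contribute to $Y_I$ agree with the slow solution up to $\sigma_0$. By (G1) and (G3), at most $m^{1+3\eps}T$ columns contribute. By (G5), each contributes at most $m^\eps\sqrt R$. Hence $Y_I\leqslant w$ and $Y\leqslant m^{7/6+3\eps}$.

Suppose also that $K\leqslant m^{7/6}$. If more than $w$ columns are busy in $I$, then $Y_I$ is at most their number. By Lemma~\ref{lem:ties}(ii), these windows contribute at most $C(K+n)\log m$. In every other window, each event $\cG(j,\tau)$ gives an excursion of $j$ inside $[\tau-3h,\tau]$, by Lemma~\ref{lem:feedback}. These intervals are disjoint for distinct base points. By Lemma~\ref{lem:ties}(i), these windows contribute at most $2K$.

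In both cases $K\leqslant m^{7/6}$ and $K>m^{7/6}$, we thus have $Y\leqslant m^{3\eps}(\min(K,m^{7/6})+n)$ on $\Omega$. Taking expectations,
\[
\E\min(K,m^{7/6})\geqslant m^{13/12-4\eps-C_0\sqrt\eps-o(1)}-n-1.
\]
The constant $C_0$ is absolute and $\eps$ is arbitrarily small, which proves the claim.
\end{proof}

\subsection{The upper bound for homotopy}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
At hyperparameter $1/\tau$, the dual solution is the projection of $\tau\bb$ onto $\{\bp:\|\bA^\top\bp\|_\infty\leqslant1\}$. At a kink, some tight column $j$ has a zero coefficient. The dual solution then equals the projection $\bp_j(\tau)$ computed without column $j$, and $|\ip{\ba_j}{\bp_j(\tau)}|=1$.

The curve $\bp_j$ is independent of $\ba_j$. On each of its affine pieces it is the sum of $\tau\bPi_S\bb$ and a constant vector orthogonal to $\bPi_S\bb$. Hence $\tau\|\dot\bp_j\|\leqslant\|\bp_j\|\leqslant\tau\|\bb\|$. Put $a=\sqrt m/\|\bp_j\|$. By Rice's formula, the expected number of times $\tau\leqslant1/t$ with $|\ip{\ba_j}{\bp_j}|=1$ is at most
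\[
2\,\E\int_0^{1/t}\frac{\|\dot\bp_j\|}{\|\bp_j\|}(1+a)\varphi(a)\,d\tau\leqslant C_0\,\E\int_0^{1/t}\min\Big(\frac1\tau,\frac{\|\bb\|}{\sqrt m}\Big)d\tau=O(1).
\]
Summing over $j$ gives $O(n)$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
We proved that following the slow system exactly costs at least $m^{13/12-o(1)}$ expected iterations on Gaussian data, whereas homotopy takes a linear number of steps for every fixed $t>0$. The excess already appears while only $O(m/\log m)$ columns have been hit and all the NNLS problems are nearly orthogonal. The result is asymptotic, holds in expectation, and concerns problems with dense solutions. It is consistent with the fast run times reported in~\cite{LD} on sparse recovery benchmarks.

We have not proved a matching upper bound, or any polynomial one. Our argument follows a column only for a time close to $m^{-2/3}$ after its first release, because Lemma~\ref{lem:feedback} controls the feedback only for that long. If the Brownian description persists for times of order one, each released column should return about $m^{1/4}$ times. We therefore conjecture that $K=m^{5/4+o(1)}$ with high probability. It would also be useful to know how fine a grid of warm starts, or how large a tolerance in the test for tightness, is needed to restore a linear count.

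\appendix
\section{Mathematical background}\label{app:A}
We use the inequalities of Anderson, Slepian, Azuma and Freedman in their standard forms. We also use the following theorem~\cite{Sinai,IW}: for a standard Brownian motion $\B$ and $R\geqslant1$,
\begin{equation}\label{eq:sinai}
\Prob\Big(\int_0^s\B\geqslant-1\text{ for all }s\leqslant R\Big)\geqslant R^{-1/4}/C_0.
\end{equation}

\begin{lem}[Gaussian shifts, as in~\cite{AD}]\label{lem:cm}
Let a set have centered Gaussian measure $P>0$. Its translate by a vector of Cameron--Martin norm $a$ has measure at least $P\exp(-a^2/2-a\sqrt{2\log(1/P)})$.
\end{lem}
\begin{proof}
The translate has measure $Pe^{-a^2/2}\,\E[e^{-aG}\mid\text{the set}]$, where $G$ is standard normal. Apply Jensen's inequality and the bound $\E[G\mid\text{the set}]\leqslant\sqrt{2\log(1/P)}$.
\end{proof}

\begin{lem}\label{lem:bm}
Let $\Phi(s)=\int_0^s\B$, $\eta=\sqrt\eps$, $0\leqslant\lambda\leqslant\sqrt{10\eps\log m}$ and $2R\leqslant\bar s\leqslant m$.
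\begin{itemize}
\item[(i)] With probability at least $R^{1/4}\bar s^{-1/2}m^{-C_0\sqrt\eps}$,
\begin{equation}\label{eq:bm}
\begin{aligned}
&\Phi(1)\geqslant\Phi(2)+4\quad\text{and}\quad\Phi(s)\geqslant4&&\text{for }1\leqslant s\leqslant3,\\
&\Phi(s)\geqslant\Phi(2)+3+\tfrac12\eta s^{3/2}&&\text{for }3\leqslant s\leqslant2R,\\
&\B(s)\geqslant\eta\sqrt s+\lambda s/\sqrt{\bar s}&&\text{for }R\leqslant s\leqslant\bar s.
\end{aligned}
\end{equation}
\item[(ii)] If $a\to\infty$ with $m$, then $|\B(s)|\leqslant a\max(1,\sqrt s)$ on $[0,m]$ with probability $m^{-o(1)}$.
\end{itemize}
\end{lem}
\begin{proof}
With a positive absolute probability, the first line of~\eqref{eq:bm} holds, $\Phi(3)\geqslant\Phi(2)+5$, and $\B(3)\geqslant1$. The process $\B'=\B-\B(3)$ on $[3,\bar s]$ is independent of this event. Consider the events that $\int_3^s\B'\geqslant-1$ on $[3,2R]$ and that $\B'\geqslant-\sqrt R$ on $[3,\bar s]$. All covariances involved are nonnegative. By Slepian's inequality,~\eqref{eq:sinai} and the reflection principle, the two events occur together with probability at least $R^{-1/4}\sqrt{R/\bar s}/C_0$.

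Translate their intersection by the function
\[
\eta(\sqrt s-\sqrt3)+\sqrt R\min\Big(1,\frac{s-3}{R-3}\Big)+\frac{\lambda(s-3)}{\sqrt{\bar s}},
\]
whose squared Cameron--Martin norm is at most $C_0\eps\log m$. The translated event implies the last two lines of~\eqref{eq:bm}, and Lemma~\ref{lem:cm} gives (i).

For (ii), require the oscillation of $\B$ to be at most $a/10$ on $[0,1]$ and at most $a2^{i/2}/10$ on each $[2^i,2^{i+1}]$. These are $O(\log m)$ independent events, each of probability $1-o(1)$.
\end{proof}

\section{Technical proofs}\label{app:B}
\subsection{Proof of Proposition~\ref{prop:structure}}
We condition on $\bb$ and reveal each column at its fresh hit. Changing the sign of a column does not change the trajectory, so we normalize $s_l=1$. Let $\sigma_1<\sigma_2<\cdots$ be the fresh hit times, and write $\kappa_l$ for the value of $\kappa$ at the fresh hit of column $l$. In this appendix, ``with high probability'' means with probability $1-O(m^{-5})$. With high probability, $1/\sigma_1\leqslant10\sqrt{\log m}$.

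Put
\[
\by=\bA_U^\top\bz=\bA_U^\top\bd-t\bm1,\qquad H=\|\bz\|^2+2\ip{\bx}{\by}.
\]
We have $y_l=0$ if $x_l>0$, and $y_l=-2t$ if $x_l<0$. Hence $H\geqslant\|\bz\|^2$. Let $Z=m^{1-c_0}$, where $c_0>0$ is smaller than the constants $c_1,c_2$ found below. Those constants do not depend on $c_0$.

We stop the process at $\tau_1$, or earlier if there have been more than $m^2$ hits, if $|U|>2k$, if $H>Z$, or if~\eqref{eq:rip} fails for $S=U$. Parts 1--5 concern the stopped process. Before stopping, $\|\bA\bx\|^2=\ip{\bx}{\bA^\top\bb}-t\|\bx\|_1$. Together with~\eqref{eq:rip} and the formula for $\bze$, this gives
\begin{equation}\label{eq:close}
\|\bx\|+\|\bze\|\leqslant Cu\sqrt k,\qquad\|\bd-\bb\|+\|\br-\bb\|+\|\bp/\tau-\bb\|\leqslant C\delta\sqrt m.
\end{equation}

\medskip\noindent\textbf{Part 1. The law of a fresh column.} Given the history before $\tau$, the unrevealed columns are independent. Each has the law $\gamma=N(\bm0,\bI/m)$ conditioned on
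\[
\mathcal C=\{\ba:|\ip{\ba}{\bp(\sigma)}|<1+t\sigma\text{ for all }\sigma<\tau\}.
\]
Until the next fresh hit, the trajectory is determined by the revealed columns. Let $\nu$ be $\gamma$ conditioned on $\ip{\ba}{\bp(\tau)}=1+t\tau$. Under $\nu$ we have $\ba=\bar\ba+\bxi$, where $\bar\ba=(1+t\tau)\bp/\|\bp\|^2$ and $\bxi$ is the projection onto $\bp^\perp$ of a vector with law $\gamma$.

By the coarea formula, a column freshly hit at time $\tau$ has the law
\[
\nu^*=\mathcal Z^{-1}(\ip{\ba}{\bd}-t)_+1_{\mathcal C}(\ba)\,\nu,
\]
where $\bd=\bd(\tau-)$ and $\mathcal Z$ is the normalizing constant. Fresh hits occur at the rate $2(n-|U|)f\mathcal Z/\gamma(\mathcal C)$, where $f$ is the $N(0,\|\bp\|^2/m)$ density at $1+t\tau$. In particular, a fresh hit almost surely coincides with no other hit.

By~\eqref{eq:close}, $\ip{\bar\ba}{\bd(\sigma)}$ and $\ip{\bar\ba}{\br(\sigma)}$ equal $(1+O(\delta))(1/\tau+t)$ for all $\sigma<\tau$. Moreover,
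\[
\ip{\bxi}{\bd(\sigma)}=\ip{\bxi}{\bb-\bp(\tau)/\tau}+\ip{\bxi}{\br(\sigma)-\bb}+\ip{\bxi}{\bz(\sigma)}.
\]
The first term has variance $O(\delta^2)$. By Anderson's inequality, the supremum of the absolute value of the second is stochastically dominated by that of a Gaussian martingale with total variance $O(\delta^2)$. The third takes at most $m^2+1$ values, each of variance at most $Z/m$. Hence, for $a\geqslant1$,
\begin{equation}\label{eq:tail}
\nu\Big(\sup_{\sigma<\tau}\big(|\ip{\bxi}{\bd(\sigma)}|+|\ip{\bxi}{\br(\sigma)}|\big)\geqslant a\Big)\leqslant Ce^{-ca^2/\delta^2}+m^{-40}.
\end{equation}
For $a=u/10$, this is at most $m^{-c_1}$ for some $c_1\in(0,1)$. Outside that event, $\ip{\ba}{\bd(\sigma)}>t$ for all $\sigma<\tau$, and so $\ba\in\mathcal C$. It follows that $\mathcal Z\sim1/\tau$ and that $d\nu^*/d\nu$ has bounded moments of every fixed order.

Under $\gamma$, the same decomposition gives $\sup_\sigma|\ip{\ba}{\bd(\sigma)}|\leqslant u/2$ with probability $1-o(1)$. Hence $\gamma(\mathcal C)=1-o(1)$. Under $\nu$, we have $\|\bPi_U\ba\|^{-2}=(1-|U|/m)^{-1}+O(\tau^{-1}m^{-1/2})$ in every $L^q$.

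Let $B=\{l\in U:x_l\leqslant1\}$, taken just before the hit. By~\eqref{eq:tail} with $a=Cu$ and Gaussian tail bounds, with high probability every fresh hit satisfies
\begin{gather}
|\kappa|+|\ip{\ba}{\bd}-t|\leqslant C/\tau,\label{eq:f1}\\
|\ip{\ba}{\bff}|\leqslant C\|\bff\|\sqrt{\log m/m},\qquad\|(\bA_U^+\ba)_B\|^2\leqslant C(|B|+\log m)/m.\label{eq:f2}
\end{gather}
Here $\bff$ ranges over the rows of $\bA_U^+$ and over the vectors $\bz(\sigma)$ and $(\bA_U^+)^\top\by(\sigma)$ with $\sigma<\tau$.

\medskip\noindent\textbf{Part 2. The number of fresh hits.} By Part 1 and~\eqref{eq:close}, the rate of fresh hits is
\[
(1+o(1))\,2n\tau^{-2}\varphi(1/\tau+t)\qquad\text{when }1/\tau\leqslant\log^{1/5}m.
\]
At earlier times it is at most $Cn\tau^{-2}\varphi(1/(2\tau))$. Under $\nu^*$, the mean of $\|\Delta\br\|^2$ is $(1+o(1))\tau^{-2}$. The integrated rate over a block is $m^{\eps-o(1)}$. We truncate the jumps by~\eqref{eq:f1} and apply Freedman's inequality. With high probability, (iii) holds up to the stopping time, and
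\begin{equation}\label{eq:counts}
|U|\leqslant\tfrac32k,\qquad\sum_i\sigma_i^{-q}\leqslant Cku^q\quad(q=2,3),\qquad\sum_{\sigma_i\leqslant\tau_0}\sigma_i^{-3}\leqslant\rho^{1.2}m.
\end{equation}
Likewise, if the process reaches $\tau_0$, then $|U(\tau_0)|\geqslant\rho^{1.25}m$ and $|U(u^{-2})|\geqslant m^{1-o(1)}$.

\medskip\noindent\textbf{Part 3. The motion of $\bze$.} Let $\bm\varrho$ be the $\nu^*$-mean of $\kappa\bxi$ times the indicator of~\eqref{eq:f1}. On the event~\eqref{eq:f1}, the $i$th update in~\eqref{eq:update} reads
\[
\Delta\bze_U=\Delta\bM_i+\bbe_i,\qquad\bbe_i=-\bA_U^+(\kappa\bar\ba+\bm\varrho),
\]
where $\Delta\bM_i$ is a martingale difference. On that event $d\nu^*/d\nu\leqslant C$. Hence $\Delta\bM_i$ is subgaussian in every direction, with variance proxy $C/(m\sigma_i^2)$.

Let $\bM$ denote the partial sums. By~\eqref{eq:counts}, the total variance proxy is at most $C\rho u^2$. By Azuma's inequality, with high probability $\|\bM\|_\infty\leqslant Cu$, and every coordinate changes by at most $\plog\sqrt{N/m}$ over any $N$ consecutive fresh hits. A given signed sum of $r$ coordinates of $\bM$ exceeds $ru/10$ with probability at most $m^{-cr}$. Take $r=\lceil m^{1-c_2}\rceil$ with $c_2$ small, and sum over the at most $(2en/r)^r$ signed sets. We find that, at each time, at most $m^{1-c_2}$ coordinates have $|M_l|>u/10$. By~\eqref{eq:tail}, we may also assume that $\kappa_l\geqslant u/2$ for all but $m^{1-c_2}$ columns.

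To compute $\bm\varrho$, replace $\nu^*$ by the signed measure $\mathcal Z^{-1}(\ip{\ba}{\bd}-t)\nu$, remove the indicator, and replace $\|\bPi_U\ba\|^2$ by $1-|U|/m$. H\"older's inequality, applied in each direction, bounds the norm of the error by
\[
C\tau^{-2}m^{-1/2}\big(m^{-c_1/2}+m^{-1/2}\big)\leqslant C\tau^{-2}\sqrt Z/m.
\]
What remains is $O(\tau)$ times $\E_\nu[(\ip{\ba}{\bd}-t)(\ip{\ba}{\br}-t)\bxi]$. This Gaussian moment is the projection onto $\bp^\perp$ of
\[
\big((\ip{\bar\ba}{\br}-t)\bd+(\ip{\bar\ba}{\bd}-t)\br\big)/m.
\]
Up to the error above, $\kappa\bar\ba+\bm\varrho$ is thus a combination of $\bp$, $\bd$ and $\br$ with coefficients $O(\tau^{-3}/m)$.

Put $\bv=\bG_U^{-1}\bm1$. Then
\[
\bA_U^+\br=t\bv,\qquad\bA_U^+\bd=t\bv+\bze-\bx,\qquad\bA_U^+\bp=\tau(\bze+t\bv)-\bX.
\]
Since $\bA_U^\top\bp=(1+t\tau)\bm1+\int_0^\tau\by$, we also have $\bv=\tau\bze-\bX-\bG_U^{-1}\int_0^\tau\by$. Introduce the norm
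\[
\|\bff\|_*=\min\{\|\bff'\|_\infty+\|\bff''\|/\sqrt Z:\ \bff=\bff'+\bff''\}.
\]
Because $\|\bze-\bx\|+\|\by\|\leqslant C\sqrt Z$, these identities give $\|\bbe_i\|_*\leqslant C\sigma_i^{-3}(1+\sup\|\bze\|_*)/m$. Summing with~\eqref{eq:counts},
\[
\sup\|\bze\|_*\leqslant C\sqrt{\log m}+C\rho u^3(1+\sup\|\bze\|_*).
\]
Since $\rho u^3\to0$, we conclude that
\begin{equation}\label{eq:drift}
\|\bbe_i\|_*\leqslant\plog/m,\qquad\sum_i\|\bbe_i\|_*\leqslant C\rho u^3\sqrt{\log m}=o(1).
\end{equation}
Finally, $x_l=\kappa_l+M_l+\sum_i\beta_{i,l}-(\zeta_l-x_l)$. Counting the exceptional coordinates of each term gives
\begin{equation}\label{eq:B}
|B|\leqslant2m^{1-c_2}+CZ/u^2\leqslant Z.
\end{equation}

\medskip\noindent\textbf{Part 4. Proof of (i).} Run the process until $\tau_0$, or until some coordinate of $\bze_U$ is nonpositive. Before then $\bx=\bze$ and $\bz=\bm0$, because a positive least-squares solution also solves the NNLS problem. By~\eqref{eq:f1} and~\eqref{eq:counts}, $\|\bb-\br\|^2\leqslant C\rho^{1.2}m$. We may therefore replace $\delta$ by $\rho^{0.6}$ in~\eqref{eq:tail}.

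Since $\rho^{1.2}\log m\to0$, the probability in~\eqref{eq:tail} is now $O(m^{-40})$ already for $a=1$. Hence $\kappa\sim1/\sigma_i$ at every hit, and Part 3 applies with $Z=1$. It gives $\sum_i\|\bbe_i\|_\infty=o(1)$ and $\|\bM\|_\infty\leqslant C\sqrt{\rho^{1.2}\log m}=o(1)$. So $\zeta_l=\kappa_l+o(1)>0$ after every one of these hits, and the process reaches $\tau_0$. This proves (i).

\medskip\noindent\textbf{Part 5. The energy $H$.} Let $\Delta$ denote increments from $\sigma$ to $\tau$. Since $\ip{\Delta\bz}{\bz(\tau)}=\ip{\Delta\bze-\Delta\bx}{\by(\tau)}$, expanding the square gives
\begin{equation}\label{eq:energy}
\|\Delta\bz\|^2=-\Delta H+2\ip{\Delta\bze}{\by(\sigma)}+2\ip{\Delta\bze+\bx(\sigma)}{\Delta\by}.
\end{equation}
Across a single hit, a column with $x_l(\sigma)\neq0$ can only stay on its face or move inward. So $\ip{\bx(\sigma)}{\Delta\by}\leqslant0$, and $H$ can increase only at fresh hits.

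At the fresh hit of column $l'$, complementarity gives $\Delta x_l\,\Delta y_l\geqslant0$ for the old columns. Therefore
\[
\|\bA\Delta\bx\|^2=-\ip{\Delta\bx}{\bA^\top\Delta\bd}\leqslant x_{l'}(\tau)\,(\ip{\ba_{l'}}{\bd(\sigma)}-t).
\]
The direction must change, so $x_{l'}(\tau)>0$ and $y_{l'}(\tau)=0$. By~\eqref{eq:f1}, $\|\Delta\bx\|^2\leqslant C\log m$. Hence $\Delta\by$ is supported on $B$ and at most $C\log m$ other old columns, and $\|\Delta\by\|\leqslant2\|\Delta\bz\|$. Now~\eqref{eq:energy},~\eqref{eq:f2} and~\eqref{eq:B} give
\begin{equation}\label{eq:dH}
\Delta H\leqslant2\ip{\Delta\bM_i+\bbe_i}{\by(\sigma_i-)}+C\sigma_i^{-2}Z/m.
\end{equation}

We sum over $i$. With high probability, the martingale terms have partial sums $O(\sqrt{Z\log m})$. The vector $\by$ is supported on $B$, so $|\ip{\bbe_i}{\by}|\leqslant CZ\|\bbe_i\|_*$, and these terms sum to $o(Z)$ by~\eqref{eq:drift}. The last terms sum to $O(\rho u^2Z)$. Thus $H=o(Z)$ up to and including the stopping time.

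Let $\Omega$ be the intersection of all the high-probability events above. On $\Omega\cap\{K\leqslant m^2\}$, the process is not stopped before $\tau_1$. This proves (ii) and (iii).

\medskip\noindent\textbf{Part 6. Proof of (iv).} The rest of the argument is deterministic. For an interval $I=(\sigma,\tau]$ containing $N$ fresh hits, let $\mu_0(I)$ be the total variation of $H$ on $I$ plus $N(Z/m)^{1/3}$. By~\eqref{eq:f2} and~\eqref{eq:dH}, each increase of $H$ is at most $\plog\sqrt{Z/m}$. Since $H\geqslant0$ and $H(0)=0$, the measure $\mu_0$ has mass at most $m^{1-c_0/3}$.

Let $\bGa=\bA_{U(\tau_1)}^\top-\bA_{U(\tau_1)}^+$. Then $\|\bGa\|\leqslant2\delta$, and
\begin{equation}\label{eq:w}
x_l+y_l=\zeta_l+(\bGa\bz)_l\qquad\text{for }l\in U.
\end{equation}
Let $\bo_I$ have coordinates $o_l=\sup_{\sigma'\in I}|(\bGa(\bz(\sigma')-\bz(\sigma)))_l|$. We claim that
\begin{equation}\label{eq:claim}
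\|\Delta\bz\|\leqslant C\big(\sqrt{\mu_0(I)}+\|\bo_I\|\big).
\end{equation}
If $N\geqslant\sqrt{Zm}$, this follows from $\|\Delta\bz\|^2\leqslant4Z\leqslant\mu_0(I)$. So suppose $N<\sqrt{Zm}$.

By~\eqref{eq:f2}, $|\ip{\Delta\bze}{\by(\sigma)}|\leqslant\mu_0(I)$. For the same reason, the numbers $\ip{\ba_l}{\bz(\sigma)}$ with $l\in U(\tau)\setminus U(\sigma)$ have a sum of squares at most $\mu_0(I)$. In particular, $\|\Delta\by\|\leqslant2\|\Delta\bz\|+\sqrt{\mu_0(I)}$.

Let $\phi_l$ be the oscillation of $\zeta_l$ over the times in $[\sigma,\tau]$ at which $l\in U$. By Part 3, $\phi_l\leqslant\plog\sqrt{N/m}+f_l$, where $\|\bff\|\leqslant\plog\,N\sqrt Z/m$. Let $D$ be the support of $\Delta\by$. Every $l\in D$ has $x_l\leqslant0$ at one of those times. When $x_l$ first vanishes after being positive, $x_l+y_l\leqslant0$. When it first vanishes after being negative, $x_l+y_l\geqslant-2t$. Using~\eqref{eq:w}, we obtain the following for $l\in D$:
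\begin{itemize}
\item If $l\in U(\sigma)$, then $|x_l(\sigma)|\leqslant\phi_l+o_l$ and $|\Delta\zeta_l|\leqslant\phi_l$.
\item If $l\notin U(\sigma)$, then $x_l(\sigma)=0$, and $x_l+y_l$ is positive at the fresh hit and nonpositive at a later time. Since $(\bGa\bz(\sigma))_l=\ip{\ba_l}{\bz(\sigma)}$, this gives $|\Delta\zeta_l|\leqslant\phi_l+o_l+|\ip{\ba_l}{\bz(\sigma)}|$.
\end{itemize}
The first case and~\eqref{eq:B} also give $|D|\leqslant Z+N+C(\|\bff\|^2+\|\bo_I\|^2)$. Therefore
\[
\|(\Delta\bze+\bx(\sigma))_D\|\leqslant C\big(\sqrt{\mu_0(I)}+\|\bo_I\|\big).
\]
Substituting these bounds in~\eqref{eq:energy} proves~\eqref{eq:claim}.

Let $Q_q$ be the least constant such that $\|\bo_I\|\leqslant Q_q\sqrt{\mu_0(I)}$ for all intervals with at most $2^q$ hits. For one hit, $\|\bo_I\|\leqslant2\delta\|\Delta\bz\|$, so~\eqref{eq:claim} gives $Q_0\leqslant1$. Split an interval with at most $2^{q+1}$ hits into consecutive intervals $I_1,I_2$ with at most $2^q$ hits each. Coordinatewise,
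\[
\bo_I\leqslant\max(\bo_{I_1},\bo_{I_2})+|\bGa\Delta_{I_1}\bz|.
\]
By~\eqref{eq:claim} and additivity of $\mu_0$, we get $1+Q_{q+1}\leqslant(1+C\delta)(1+Q_q)$. There are at most $m^2$ hits and $\delta\to0$, so all the relevant $Q_q$ are $m^{o(1)}$. Thus $\|\Delta\bz\|^2\leqslant m^{o(1)}\mu_0(I)$, which is (iv).

\medskip\noindent\textbf{Part 7. Proof of (v).} Repeat the dyadic splitting with $\bA_{U(\tau_1)}^+$ in place of $\bGa$, now using (iv). This gives
\[
\sum_l\sup_{[0,\tau_1]}|\zeta_l-x_l|^2\leqslant Cm^{1-c}\log^2m.
\]
Next, apply the count of large coordinates of $\bM$ from Part 3 at $\log^Cm$ equally spaced fresh hits, and the bound on its increments in between. This gives $\sup|M_l|\leqslant u/5$ for all but $\plog\,m^{1-c_2}$ columns. Together with~\eqref{eq:drift}, these bounds show that all but $m^{1-c'}$ columns satisfy $|x_l-\kappa_l|\leqslant u/2$ from their fresh hit until $\tau_1$, for some $c'>0$.

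By Part 4, $\kappa_l\geqslant u$ for $l\in U(\tau_0)$. So every nonexceptional column hit before $\tau_0$ is a survivor. If it belongs to $U(u^{-2})$, then $\kappa_l\geqslant(1-o(1))u^2$ and
\[
X_l(\tau_0)\geqslant(1-o(1))u^2(\tau_0-u^{-2})\geqslant u/2,
\]
so it is strong. The lower bounds at the end of Part 2 now give (v).\qed

\begin{thebibliography}{99}
\bibitem{AD} F.~Aurzada and S.~Dereich. Universality of the asymptotics of the one-sided exit problem for integrated processes. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:236--251, 2013.
\bibitem{Bertoin} J.~Bertoin. Reflecting a Langevin process at an absorbing boundary. \emph{Ann. Probab.}, 35:2021--2037, 2007.
\bibitem{BMBO} M.~Burger, M.~M\"oller, M.~Benning, and S.~Osher. An adaptive inverse scale space method for compressed sensing. \emph{Math. Comp.}, 82:269--299, 2013.
\bibitem{CT} E.~J. Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 51:4203--4215, 2005.
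\bibitem{CM} S.~Y. Chang and K.~G. Murty. The steepest descent gravitational method for linear programming. \emph{Discrete Appl. Math.}, 25:211--239, 1989.
\bibitem{DT} D.~L. Donoho and Y.~Tsaig. Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse. \emph{IEEE Trans. Inform. Theory}, 54:4789--4812, 2008.
\bibitem{EHJT} B.~Efron, T.~Hastie, I.~Johnstone, and R.~Tibshirani. Least angle regression. \emph{Ann. Statist.}, 32:407--499, 2004.
\bibitem{IW} Y.~Isozaki and S.~Watanabe. An asymptotic formula for the Kolmogorov diffusion and a refinement of Sinai's estimates for the integral of Brownian motion. \emph{Proc. Japan Acad. Ser. A}, 70:271--276, 1994.
\bibitem{LD} G.~P. Langlois and J.~Darbon. A fast algorithm for solving the lasso problem exactly without homotopy using differential inclusions. arXiv:2507.05562, 2025.
\bibitem{LOD} G.~P. Langlois, A.~Onwunta, and J.~Darbon. Continuous-time analysis and algorithms for linear and convex quadratic programs via exactly solvable differential inclusions. arXiv:2610.30300, 2026.
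\bibitem{LS} Y.~Li and Y.~Singer. The well-tempered lasso. In \emph{Proc. ICML}, 2018.
\bibitem{MY} J.~Mairal and B.~Yu. Complexity analysis of the lasso regularization path. In \emph{Proc. ICML}, 2012.
\bibitem{MPZ} T.~L. Morin, N.~Prabhu, and Z.~Zhang. Complexity of the gravitational method for linear programming. \emph{J. Optim. Theory Appl.}, 108:633--658, 2001.
\bibitem{OPT} M.~R. Osborne, B.~Presnell, and B.~A. Turlach. A new approach to variable selection in least squares problems. \emph{IMA J. Numer. Anal.}, 20:389--403, 2000.
\bibitem{ORXYY} S.~Osher, F.~Ruan, J.~Xiong, Y.~Yao, and W.~Yin. Sparse recovery via differential inclusions. \emph{Appl. Comput. Harmon. Anal.}, 41:436--469, 2016.
\bibitem{PF} S.~Pesme and N.~Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. In \emph{Proc. NeurIPS}, 2023.
\bibitem{Sinai} Ya.~G. Sinai. Distribution of some functionals of the integral of a random walk. \emph{Theoret. Math. Phys.}, 90:219--241, 1992.
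\bibitem{Su} W.~J. Su. When is the first spurious variable selected by sequential regression procedures? \emph{Biometrika}, 105:517--527, 2018.
\end{thebibliography}
\end{document}
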